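# Minimax Limits of Projection-Based Partial Correlation Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Zhou, Shi and Sun (2026) infer a Gaussian partial correlation by conditioning on one projection of the covariates, learned from a training sample of size $n$. They assume that the two regression vectors are proportional and, for a balanced split, that the ridge effective dimension is $o(\sqrt n)$. We determine how accurately any learned projection can preserve the target.

We consider Gaussian models with unknown covariance, $p\ge n$ covariates, and nondegenerate signal and noise. At a given ridge parameter, the effective dimension is at most $d$ and the bias is at most $b$, where $d\to\infty$, $d=o(n)$ and $1/n\le b\to0$. Let the projection have dimension at most $t\ge2$, and let $\mu$ be a lower bound on the second signal-to-noise eigenvalue, which vanishes for proportional regressions. Suppose that $n\mu/d\to x$ and $t/d\to y$. The minimax error on Fisher's scale has order $b^2+d/n$ if $x^2+y<1$, order $b^2+\sqrt d/n$ if $y<1<x^2+y$, and order $b^2$ if $y>1$. In the first region, when $b^2=o(d/n)$, it is asymptotic to
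$$\frac{1-x^2-y}{2(1+x)}\,\frac dn .$$
Consequently, for a balanced split and proportional regressions, every projection of fixed dimension needs $d=o(\sqrt n)$ for uniformly valid inference. If instead $x>1$ and $b=o(n^{-1/4})$, two learned directions give valid inference for all $d=o(n)$, while one direction does not.

## 1. Introduction

The partial correlation of two variables is the correlation that remains after both have been regressed on a set of covariates. In a Gaussian model it vanishes exactly under conditional independence. With few covariates, the classical $F$-test and Fisher's interval settle its inference. With more covariates than observations, some structure is needed, and the usual choice is sparsity (Ren et al., 2015).

Lin et al. (2026) replace sparsity by a reduction. They learn one linear score by ridge regression on $n$ training observations, and apply the classical procedures to an independent sample, conditioning on that score alone. Their structural assumption is *rank-one alignment*: the regression vectors of the two variables are proportional. They show that the reduction then moves the target by
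$$O_p\{b^2+(d+\log p)/n\},$$
where $b$ is the ridge bias and $d$ is the effective dimension. For a balanced split, their inference therefore requires $b=o(n^{-1/4})$ and $d+\log p=o(\sqrt n)$. This leaves open whether a better learning rule, or a few more directions, could relax these conditions.

The population side of this question has been studied. D'Amour and Franks (2021) describe the linear scores of Gaussian covariates that introduce no confounding bias, and propose choosing a score by setting an estimated bias to zero; see also Clivio et al. (2026). Thams and Lundborg (2026) express the bias of a test that conditions on a fixed embedding through the parts of the two regressions that the embedding misses. These results show that a reduction can preserve the target while discarding signal. Aimoldin et al. (2026) obtain minimax limits for a related learning problem, the removal of a single mean shift by a low-rank deletion. We know of no earlier matching bounds for preserving a partial correlation.

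We give such bounds over all learning rules, with three main consequences.

1. **Under alignment, the rate conditions of Lin et al. are necessary**, apart from the term $\log p$, which can be removed. If $d/\sqrt n\to\infty$, every learned projection of dimension at most $(1-\epsilon)d$ makes the $F$-test reject some true null with probability tending to one.
2. **Alignment is least favourable once two directions are allowed.** Suppose that the second squared canonical correlation between the two variables and the covariates exceeds $(1+\epsilon)d/n$. Then two directions reduce the term $d/n$ to $\sqrt d/n$. The range of valid inference grows from $d=o(\sqrt n)$ to $d=o(n)$, and this is optimal.
3. **Dimension and misalignment trade off along a parabola.** The boundary between the two rates is $t/d+(n\mu/d)^2=1$, and we find the exact minimax constant below it.

Remainders of order $\sqrt d/n$ are familiar for cross-fitted series estimators (Newey and Robins, 2018). Root-$n$ estimation with many covariates is also possible by other means (Cattaneo et al., 2018; McGrath et al., 2025). Our bounds concern what can be achieved by conditioning on a learned reduction.

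Section 2 defines the model and the minimax problem. Section 3 states the bounds, gives a rule that attains them, and derives the consequences for inference. Section 4 discusses their scope. The proofs are in the appendices.

## 2. Model setup and learned projections

### 2.1 The Gaussian model and the target error

Let $(Y,X,Z^\top)^\top$ be a centred nondegenerate Gaussian vector with $Z\in\mathbb R^p$. Write
$$W=(Y,X)^\top=\Theta^\top Z+\varepsilon,\qquad Z\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,S),$$
where $\Theta\in\mathbb R^{p\times2}$ and $\varepsilon$ is independent of $Z$. The target is $\rho=S_{12}/\sqrt{S_{11}S_{22}}$.

For a subspace $L\subset\mathbb R^p$, the covariance of $W$ given the scores $\{v^\top Z:v\in L\}$ is $S+M(L)$, where
$$a^\top M(L)a=\min_{v\in L}\|\Theta a-v\|_\Sigma^2,\qquad a\in\mathbb R^2. \tag{1}$$
Let $\rho(L)$ be the corresponding partial correlation. For a positive-definite $2\times2$ matrix $C$, put $z(C)=\operatorname{artanh}(C_{12}/\sqrt{C_{11}C_{22}})$. The *target error* of $L$ is
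$$\ell(L)=|z(S+M(L))-z(S)|=|\operatorname{artanh}\rho(L)-\operatorname{artanh}\rho|.$$

Scale $Y$ and $X$ so that $S$ has unit diagonal. The vectors $e_\pm=(1,\pm1)^\top/\sqrt{2(1\pm\rho)}$ are orthonormal for $S$. When $|\rho|$ is bounded away from one, differentiation gives
$$z(S+M)-z(S)=\tfrac12\,(e_+^\top Me_+-e_-^\top Me_-)+O(\|M\|^2). \tag{2}$$
To first order, therefore, $\ell(L)$ is at most half the difference between the eigenvalues of $S^{-1}M(L)$. It is exactly zero when $M(L)$ is a multiple of $S$.

### 2.2 Parameter classes and the minimax error

Let $\mu_1\ge\mu_2\ge0$ be the eigenvalues of $S^{-1}\Theta^\top\Sigma\Theta$. If $r_j$ is the $j$th canonical correlation between $W$ and $Z$, then $\mu_j=r_j^2/(1-r_j^2)$. Rank-one alignment means $\mu_2=0$.

As in Lin et al. (2026), put $D=\operatorname{diag}(\Sigma)$ and $T_\lambda=(\Sigma+\lambda D)^{-1}\Sigma$. Fix $K\ge2$. A *model* is a law as above, in any dimension $p\ge n$, together with a number $\lambda>0$ such that
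$$\operatorname{tr}T_\lambda\le d,\qquad \|\Sigma^{1/2}(I-T_\lambda)\Theta S^{-1/2}\|\le b,\qquad K^{-1}\le\mu_1\le K,\qquad|\rho|\le1-K^{-1}. \tag{3}$$
Here $\|\cdot\|$ is the operator norm. The basic regularity assumption of Lin et al. implies the last two conditions for some $K$. It also makes the bias in (3) equivalent to theirs up to constants.

Let $\mathcal P_\mu$ be the class of models with $\mu_2\ge\mu$. Let $\mathcal P_{\rm al}$ be the class with $\mu_2=0$.

A *rule of dimension $t$* maps $n$ independent training observations to a subspace $\widehat L$ of dimension at most $t$. It may be randomized, and it may use $\lambda$ and the constants that define the class. For fixed $\tau\in(0,1)$, the minimax target error is
$$R_t(\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}P\{\ell(\widehat L)>r\}\le\tau\ \text{ for some rule of dimension }t\Big\}.$$

**Assumption 1 (Asymptotic regime).** As $n\to\infty$,
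$$d\to\infty,\qquad d/n\to0,\qquad 1/n\le b\to0,\qquad0\le\mu\le1/2,\qquad1\le t\le n,$$
and $n\mu/d\to x\in[0,\infty]$, $\ t/d\to y\in[0,\infty]$.

### 2.3 Population target preservation

The following lemma lets us discard a prescribed amount of signal.

**Lemma 1.**

(i) Let $V_0$ and $V$ be subspaces with $\dim V=4$ and $V\cap V_0=\{0\}$. If $M(V_0+V)\preceq M\preceq M(V_0)$, then $M(V_0+L')=M$ for some plane $L'\subset V$.

(ii) Every plane $L$ contains a line $L_1$ with $\rho(L_1)=\rho(L)$.

By part (ii), applied to a plane containing the columns of $\Theta$, a target-preserving line exists with or without alignment. The limits below come entirely from having to learn the projection.

## 3. Minimax limits of the reduction framework

### 3.1 The minimax target error

Define
$$\psi(x,y)=\frac{1-x^2-y}{2(1+x)}\quad\text{if }x^2+y<1,\qquad\psi(x,y)=0\quad\text{otherwise}.$$

**Theorem 2.** Suppose that Assumption 1 holds and $t\ge2$.

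(a) If $x^2+y<1$, then $R_t(\mathcal P_\mu)\asymp b^2+d/n$.

(b) If $y<1<x^2+y$, then $R_t(\mathcal P_\mu)\asymp b^2+\sqrt d/n$.

(c) If $y>1$, then $R_t(\mathcal P_\mu)\asymp b^2$.

(d) If $b^2=o(d/n)$, then $(n/d)R_t(\mathcal P_\mu)\to\psi(x,y)$.

For one direction and $x\ne1$,
$$R_1(\mathcal P_\mu)\asymp R_2(\mathcal P_\mu)+n^{-1/2}.$$
For $\mathcal P_{\rm al}$, statements (a), (c) and (d) hold with $x=0$ for every $t\ge1$. The implied constants depend only on $K,\tau,x,y$.

The proof explains the constant as follows. In units of $d/n$, a learned projection misses at least $1-y$ of the strong regression component. By (2), this is harmless if it misses the same amount of the weak component, whose total size is $x$. However, a part $x/(1+x)$ of the weak component cannot be located from the data, and the projection captures a fraction $y$ of that part unintentionally. The remaining imbalance is
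$$(1-y)-\Big(x-\frac{xy}{1+x}\Big)=\frac{1-x^2-y}{1+x}.$$
Under alignment there is no weak component to offset the error.

Theorem 2 follows from Propositions 3 and 4.

### 3.2 Lower bounds for arbitrary rules

**Proposition 3.** Let $d\to\infty$, $d\le n$, $1/n\le b\to0$, $\mu\le1/2$ and $t\le n$. Fix $c>0$ and any sequence of rules of dimension $t$, which may be told $\Sigma$. Each statement below holds along some sequence of models with $\log p=O(\log n)$.

(i) If Assumption 1 holds and $x^2+y<1$, then
$$P\{\ell(\widehat L)\ge(\psi(x,y)-c)\,d/n\}\to1.$$
The models lie in $\mathcal P_\mu$, have $\rho=0$, and are aligned if $\mu=0$.

(ii) If $\limsup t/d<1$, then $P\{\ell(\widehat L)\le c\sqrt d/n\}\le Cc+o(1)$, where $C$ depends only on $\limsup t/d$. If $t=1$, the same holds with $n^{-1/2}$ in place of $\sqrt d/n$. The models lie in $\mathcal P_\mu$ and have $\rho=0$.

(iii) $P\{\ell(\widehat L)\le cb^2\}\le8c+o(1)$. The models can be taken in $\mathcal P_\mu$ or in $\mathcal P_{\rm al}$.

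Part (iii) uses the standard device of hiding a dense signal in many dimensions; see Verzelen and Gassiat (2018) and Kong and Valiant (2018). Parts (i) and (ii) are specific to learned reductions.

### 3.3 A feasible reduction attaining the bounds

The rule first passes to slightly more than $d$ principal components. It then searches a family of fixed dimension for a projection that reproduces their partial correlation on held-out training data. Since the model is centred, its regressions have no intercept.

**Algorithm 1 (Calibrated projection).** The inputs are the training sample, $d$, $t\ge2$, and a constant $\eta\in(0,1/4)$.

1. Put $m=\lfloor\eta n\rfloor$, $N=n-3m$, $k=\lceil(1+\eta)d\rceil$ and $\kappa=k/N$. Split the sample into parts $\mathcal I_1,\dots,\mathcal I_4$ of sizes $m,m,N,m$.
2. Standardize each covariate by its root mean square on $\mathcal I_1$. Let $F\in\mathbb R^k$ be the first $k$ principal component scores, with loadings computed on $\mathcal I_2$. If $t\ge k$, return these scores.
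3. On $\mathcal I_3$, compute the least-squares coefficients $\widehat\Theta\in\mathbb R^{k\times2}$ of $W$ on $F$. Give $\mathbb R^k$ the inner product defined by the sample second-moment matrix $\widehat\Sigma$ of $F$.
4. Draw $V_0$ uniformly among the subspaces of dimension $s=t-2$ orthogonal to $\operatorname{col}\widehat\Theta$. Choose a four-dimensional subspace $V\supset\operatorname{col}\widehat\Theta$ orthogonal to $V_0$. The *candidates* are the spaces $L=V_0+L'$, where $L'$ is a line or a plane in $V$.
5. On $\mathcal I_4$, let $\widehat S$ be the residual cross-product matrix of $W$ on $F$, divided by $m-k$. Let $\widehat S(L)$ be that of $W$ on the scores in $L$, divided by $m-s$. Call $L$ *admissible* if $\widehat S(L)\preceq(1+2\kappa)\widehat S$.
6. Return an admissible candidate minimizing $|z(\widehat S(L))-z(\widehat S)|$. If there is none, return any candidate.

For $t=1$, take $s=0$ and use lines only. In that case we keep the admissibility requirement for $\mathcal P_{\rm al}$ and drop it for $\mathcal P_\mu$.

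**Proposition 4.** Suppose that Assumption 1 holds. In each case of Theorem 2 that gives a rate, Algorithm 1 with a sufficiently small fixed $\eta$ has target error $O_p$ of that rate, uniformly over the class. In the setting of part (d), for every $c>0$, a sufficiently small fixed $\eta$ gives $\ell(\widehat L)\le(\psi(x,y)+c)d/n$ with probability tending to one uniformly.

Step 2 rests on the comparison between principal components and ridge regression, an idea found in Dhillon et al. (2013). It alone gives the upper bound in (c). Step 6 is in the spirit of the proposal of D'Amour and Franks (2021). The admissibility requirement is what makes its error smaller than $n^{-1/2}$.

### 3.4 Consequences for estimation and testing

Let $\widehat\rho$ be the sample partial correlation given the scores in $\widehat L$, computed on $n_2$ independent evaluation observations. Fix $\alpha\in(0,1)$, and let $q_\alpha$ be the $(1-\alpha/2)$ standard normal quantile. Call a rule *valid* over a class if the interval
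$$\operatorname{artanh}\widehat\rho\pm q_\alpha/\sqrt{n_2}$$
covers $\operatorname{artanh}\rho$ with probability tending to $1-\alpha$, uniformly over the class.

**Corollary 5.** Suppose that Assumption 1 holds, $n_2\asymp n$ and $t=o(n)$. A valid rule over $\mathcal P_\mu$ or $\mathcal P_{\rm al}$ can exist only if $b=o(n^{-1/4})$. Under that condition, the following statements hold.

1. Over $\mathcal P_{\rm al}$ with $y<1$, a valid rule exists if and only if $d=o(\sqrt n)$.
2. Over $\mathcal P_\mu$ with $t\ge2$, a valid rule exists whenever $x^2+y>1$. When $x^2+y<1$, one exists if and only if $d=o(\sqrt n)$.
3. No rule of dimension one is valid over $\mathcal P_\mu$.
4. Suppose that $x^2+y<1$ and $d/\sqrt n\to\infty$. For every rule, the projected $F$-test rejects with probability tending to one along some sequence of models in $\mathcal P_\mu$ with $\rho=0$. These models are aligned if $\mu=0$.

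The condition $d=o(n)$ cannot be dropped: if $t$ is fixed and $d\asymp n$, no rule is valid over $\mathcal P_\mu$.

**An explicit growth regime.** Take $d=n^{0.9}$, $b=n^{-1/2}$ and $n_2=n$.

- Under alignment, the best projection of fixed dimension has worst-case error asymptotic to $n^{-0.1}/2$. Valid inference needs $(1-o(1))d$ directions.
- If $\mu=n^{-0.1}/2$, the threshold number of directions is $3d/4$.
- If $\mu=2n^{-0.1}$, two directions suffice, and their error has order $n^{-0.55}$.

## 4. Discussion

For aligned models and projections of fixed dimension, the conditions of Lin et al. (2026) on $b$ and $d$ cannot be improved. Away from alignment, they can be improved substantially, but at least two directions are needed. The improvement comes from balancing the two components of the missed signal, and it does not require a better estimate of either regression.

Our statements are minimax over the classes (3). The least favourable designs have highly collinear blocks of covariates, and a particular covariance matrix may be easier. Algorithm 1 takes the bound $d$ as an input, and we do not study adaptation to it. We also do not determine the exact order of the error on the boundaries $x^2+y=1$ and $y=1$.

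## Appendices

Asymptotic upper bounds are proved along an arbitrary sequence of models, which makes them uniform. "With high probability" means with probability tending to one. In *whitened coordinates* we replace $Z,\Theta,L$ by $\Sigma^{-1/2}Z,\Sigma^{1/2}\Theta,\Sigma^{1/2}L$. Then $M(L)=\Theta^\top(I-\Pi_L)\Theta$, where $\Pi_L$ is the orthogonal projector onto $L$.

We use two published results.

- The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie in $[\sqrt n-\sqrt k-u,\ \sqrt n+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).
- The second-moment matrix $\widehat\Gamma$ of $m$ independent $N(0,\Gamma)$ vectors satisfies $E\|\widehat\Gamma-\Gamma\|\le C\{(\|\Gamma\|\operatorname{tr}\Gamma/m)^{1/2}+\operatorname{tr}\Gamma/m\}$, with $C$ absolute (Koltchinskii and Lounici, 2017).

### Appendix A. Proof of Lemma 1

Work in whitened coordinates.

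(i) Let $V'$ be the orthogonal complement of $V_0$ in $V_0+V$, and put
$$G=\Theta^\top\Pi_{V'}\Theta=M(V_0)-M(V_0+V).$$
By polar decomposition, $\Pi_{V'}\Theta=UG^{1/2}$, where $U$ has two orthonormal columns in $V'$. Complete these to an orthonormal basis $(U,U')$ of $V'$.

Since $0\preceq M(V_0)-M\preceq G$, we can write $M(V_0)-M=G^{1/2}AG^{1/2}$ with $0\preceq A\preceq I$. The columns of $UA^{1/2}+U'(I-A)^{1/2}$ are orthonormal. Their span $L''$ satisfies $\Theta^\top\Pi_{L''}\Theta=G^{1/2}AG^{1/2}$, so $M(V_0+L'')=M$. Finally, $V_0+L''=V_0+L'$ for a plane $L'\subset V$.

(ii) Scale the responses so that $S+M(L)$ has unit diagonal, and put $r=\rho(L)$. For a unit vector $w\in L$, the line $L\cap w^\perp$ has residual covariance $S+M(L)+aa^\top$, where $a=\Theta^\top w$.

Some $w$ gives $a_1=a_2$, and then the correlation is $(r+a_1^2)/(1+a_1^2)\ge r$. Some $w$ gives $a_1=-a_2$, and then it is $(r-a_1^2)/(1+a_1^2)\le r$. The intermediate value theorem on the unit circle completes the proof. ∎

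### Appendix B. Proof of Proposition 3

Each part uses a prior that gives probability $1-o(1)$ to the stated class. A probability bound under the prior then holds, up to $o(1)$, at some model in that class. Any randomization of the rule is treated as part of the data.

**The design.** Let $k=\lfloor d\rfloor-1$, $h=n^6+1$, $p=kh$, $\lambda=1$ and
$$\Sigma=(1-p^{-1})\,I_k\otimes\mathbf 1_h\mathbf 1_h^\top+p^{-1}I_p .$$
Then $D=I$. On a $k$-dimensional eigenspace $E$, the eigenvalue of $\Sigma$ is at least $n^6$. On $E^\perp$, which has dimension $J=kn^6$, it is $1/p$. Hence $\operatorname{tr}T_\lambda\le k+1\le d$, and a bounded signal in $E$ has ridge bias $O(n^{-6})=o(b)$.

Pass to whitened coordinates and identify $E$ with $\mathbb R^k$. Let $\mathbf F$ be the $n\times k$ training design on $E$. If both columns of $\Theta$ lie in $E$, then
$$M(\widehat L)=\Theta^\top Q\Theta,\qquad Q=I_k-A,$$
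where $A$ is the compression of $\Pi_{\widehat L}$ to $E$. The matrix $A$ is a function of the data, has rank at most $t$, and satisfies $0\preceq A\preceq I$.

**A bound on quadratic forms.** Let $\theta=\bar\theta+\xi$, with $\xi\sim N(0,\Omega)$ in $\mathbb R^k$ and $\|\Omega\|\le3/n$. For any fixed $0\preceq B\preceq I$,
$$\theta^\top B\theta\ge\operatorname{tr}(B\Omega)-O_p(\sqrt k/n), \tag{4}$$
uniformly in $\bar\theta$, $B$ and $\Omega$. Indeed,
$$\bar\theta^\top B\bar\theta+2\bar\theta^\top B\xi\ge-\frac{(\bar\theta^\top B\xi)^2}{\bar\theta^\top B\bar\theta},$$
and the last ratio, read as zero if $B\bar\theta=0$, has mean at most $\|\Omega\|$. The remaining term $\xi^\top B\xi$ has mean $\operatorname{tr}(B\Omega)$ and variance at most $2k\|\Omega\|^2$.

**Part (i).** Take $S=I$. Write $\Theta=(\theta_Y,\theta_X)$ and $\theta_\pm=(\theta_Y\pm\theta_X)/\sqrt2$. Draw independently
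$$\theta_+\sim N(0,I_k/k),\qquad\theta_-\sim N(0,\mu'I_k/k),\qquad\mu'=\mu(1+k^{-1/4}).$$
The Gram matrix of $(\theta_+,\theta_-)$ lies between $1\pm O_p(k^{-1/2})$ times $\operatorname{diag}(1,\mu')$. Thus $\mu_1\to1$ in probability, and $\mu_2\ge\mu$ with high probability. If $\mu=0$, the model is aligned.

The responses $(Y\pm X)/\sqrt2$ have independent standard Gaussian errors. The posterior laws of $\theta_\pm$ are therefore Gaussian, with covariances
$$\Omega_+=(kI+\mathbf F^\top\mathbf F)^{-1},\qquad\Omega_-=\mu'(kI+\mu'\mathbf F^\top\mathbf F)^{-1}.$$
Since $k=o(n)$, we have $n\Omega_+\to I$ and $n\Omega_-\to\frac{x}{1+x}I$ in operator norm, in probability.

Put $a=\operatorname{tr}A/k$, so that $a\le y+o(1)$. Applying (4) conditionally on the data gives
$$M_+:=\theta_+^\top Q\theta_+\ge\frac dn\,\{1-a-o_p(1)\},$$
$$M_-:=\theta_-^\top Q\theta_-=\|\theta_-\|^2-\theta_-^\top A\theta_-\le\frac dn\Big\{x-\frac{ax}{1+x}+o_p(1)\Big\}.$$
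Hence
$$\delta:=M_+-M_-\ge\frac dn\Big\{1-x-\frac{y}{1+x}-o_p(1)\Big\}=\frac dn\{2\psi(x,y)-o_p(1)\}.$$

In the original response coordinates, $M_{12}=\delta/2$ and $M_{11}+M_{22}=\delta+2M_-$. On the event $\delta>0$, the inequality between arithmetic and geometric means gives
$$\ell(\widehat L)\ge\rho(\widehat L)=\frac{M_{12}}{\sqrt{(1+M_{11})(1+M_{22})}}\ge\frac{\delta}{2+2M_-+\delta}.$$
The right side increases with $\delta$, and $M_-=o_p(1)$. This proves (i).

**Part (ii).** Take $S=I$ and draw $\theta_Y,\theta_X$ independently from $N(0,I_k/k)$. Then $\mu_1,\mu_2\to1$ in probability. In particular, $\ell(\widehat L)\ge|M_{12}|/3$ with high probability.

Given the data, the two vectors are independent Gaussians with covariance $\Omega=(kI+\mathbf F^\top\mathbf F)^{-1}$. Since $k\le n$, the singular value bound gives $I/(6n)\preceq\Omega\preceq3I/n$ with high probability. Given also $\theta_Y$, the variable $M_{12}=(Q\theta_Y)^\top\theta_X$ is then Gaussian with variance at least $\|Q\theta_Y\|^2/(6n)$.

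We have $\operatorname{tr}Q^2\ge k-t$. By (4) with $B=Q^2$, it follows that $\|Q\theta_Y\|^2\ge(k-t)/(7n)$ with high probability. A Gaussian variable with standard deviation $\sigma$ falls in $[-u,u]$ with probability at most $u/\sigma$, whatever its mean. The first claim follows.

If $t=1$, then $\ker A$ has codimension at most one and $Q^2\succeq\Pi_{\ker A}$. With high probability, therefore,
$$\|Q\theta_Y\|^2+\|Q\theta_X\|^2\ge\mu_2\ge1/2.$$
On the event $\|Q\theta_Y\|^2\ge1/4$, the conditional variance above is at least $1/(24n)$. On the event $\|Q\theta_X\|^2\ge1/4$, exchange the roles of the two vectors. A union bound proves the second claim.

**Part (iii).** Let $v_1,v_2$ be orthonormal vectors in $E$. Take $\Theta_0=(v_1,v_2)$ for $\mathcal P_\mu$, and $\Theta_0=(v_1,v_1)/\sqrt2$ for $\mathcal P_{\rm al}$. Draw $w$ uniformly from $[0,1]$ and, independently, $u\sim N(0,I_J/J)$ in $E^\perp$. With $\beta=b/2$ and $\mathbf 1=(1,1)^\top$, set
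$$\Theta=\Theta_0+\beta\sqrt w\,u\mathbf 1^\top,\qquad S=I-\beta^2w\,\mathbf 1\mathbf 1^\top .$$
The ridge bias is at most $\{2^{-1/2}+o_p(1)\}b$. The other conditions of the class also hold with high probability.

Let $\mathbf G$ be the $n\times J$ design on $E^\perp$. Given $w$ and the covariates, the responses minus $\mathbf F\Theta_0$ are centred Gaussian with covariance
$$I_{2n}+\beta^2w\,(\mathbf G\mathbf G^\top/J-I_n)\otimes\mathbf 1\mathbf 1^\top.$$
Also $E\|\mathbf G\mathbf G^\top/J-I_n\|_F^2=n(n+1)/J\to0$. The joint law of $w$ and the data is therefore within $o(1)$, in total variation, of a law under which $w$ is uniform and independent of the data.

The component of $u$ in the row space of $\mathbf G$ has expected squared norm $n/J$. Given $\mathbf G$, the other component is independent of the data. Hence
$$\|\Pi_{\widehat L}u\|=O_p\{((n+t)/J)^{1/2}\}=o_p(b^2),$$
and so
$$S+M(\widehat L)=I+\Theta_0^\top(I-\Pi_{\widehat L})\Theta_0+o_p(b^2).$$
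Up to $o_p(b^2)$, the quantity $z(S+M(\widehat L))$ is thus a function of the data alone. On the other hand, $z(S)$ is monotone in $w$, with derivative at least $\beta^2$ in absolute value. It lies within $cb^2$ of any given number with probability at most $2cb^2/\beta^2=8c$. ∎

### Appendix C. Proof of Proposition 4

Rescaling $Y$ and $X$ changes neither the rule nor its error. We may therefore assume that $S$ has unit diagonal, so that it ranges over a compact set of positive-definite matrices. Constants may depend on $\eta$.

#### C.1 Reduction to principal components

**Lemma 6.** The space $V_k$ of scores from Step 2 satisfies $\|M(V_k)\|=O_p(b^2)$.

*Proof.* We first account for the estimated diagonal $\widehat D$. Put
$$G=\Sigma^{1/2}D^{-1}\Sigma^{1/2},\qquad\widehat G=\Sigma^{1/2}\widehat D^{-1}\Sigma^{1/2},\qquad f(\nu)=\frac{\nu}{\nu+\lambda}.$$
Then $\Sigma^{1/2}T_\lambda\Sigma^{-1/2}=f(G)$. Let $g_j$ be the columns of $\Sigma^{1/2}D^{-1/2}$, and put $\delta_j=D_{jj}/\widehat D_{jj}-1$. Thus $G=\sum_jg_jg_j^\top$ and $\widehat G-G=\sum_j\delta_jg_jg_j^\top$. Since $\widehat D_{jj}/D_{jj}\sim\chi_m^2/m$, both $E\delta_j^2$ and $E(\delta_j^2\widehat D_{jj}/D_{jj})$ are $O(1/m)$.

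Concavity of $\operatorname{tr}f$ gives
$$\operatorname{tr}f(\widehat G)\le\operatorname{tr}f(G)+\sum_j\delta_j\,g_j^\top f'(G)g_j .$$
The weights $g_j^\top f'(G)g_j$ are nonnegative and sum to $\operatorname{tr}\{Gf'(G)\}\le d$. Hence $\operatorname{tr}f(\widehat G)\le d\{1+o_p(1)\}$.

Let $u$ be a column of $\Theta S^{-1/2}$. Put $\theta=\Sigma^{1/2}u$, $r=\lambda(G+\lambda I)^{-1}\theta$ and $\widehat r=\lambda(\widehat G+\lambda I)^{-1}\theta$. Then $\|r\|\le b$, and
$$\widehat r-r=(\widehat G+\lambda I)^{-1}(G-\widehat G)r,\qquad\|(\widehat G+\lambda I)^{-1}\Sigma^{1/2}\widehat D^{-1/2}\|\le\frac1{2\sqrt\lambda}.$$
It follows that
$$E\|\widehat r-r\|^2\le\frac1{4\lambda}\sum_jE\Big(\delta_j^2\frac{\widehat D_{jj}}{D_{jj}}\Big)(g_j^\top r)^2\le\frac{C\,r^\top Gr}{\lambda m}=\frac{C\,r^\top(\theta-r)}{m}\le\frac{C\sqrt K\,b}{m}.$$
As $b\ge1/n$, we obtain $\|\widehat r\|=O_p(b)$.

Now condition on $\mathcal I_1$. Let $A=\widehat D^{-1/2}\Sigma\widehat D^{-1/2}$, and let $\widehat A$ be its sample version on $\mathcal I_2$. The matrices $A$ and $\widehat G$ have the same eigenvalues. Applying the covariance bound to $\Gamma=f(A)$ shows that, with high probability,
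$$\tfrac12(A+\lambda I)\preceq\widehat A+\lambda I\preceq2(A+\lambda I).$$
The $(k+1)$th eigenvalue $\nu_{k+1}$ of $A$ satisfies $kf(\nu_{k+1})\le d\{1+o_p(1)\}$. Hence $\nu_{k+1}\le2\lambda/\eta$ with high probability.

Let $Q$ project onto the complement of the first $k$ eigenvectors of $\widehat A$. The last two bounds give $\|QAQ\|\le4(1+2/\eta)\lambda$.

The standardized coefficient $\tilde u=\widehat D^{1/2}u$ equals $v+Av/\lambda$, where $v=\lambda(A+\lambda I)^{-1}\tilde u$ and $\|v\|_A=\|\widehat r\|$. Its $A$-distance from the principal component space is at most
$$\|v+QAv/\lambda\|_A\le\|v\|_A\,(1+\|A^{1/2}QA^{1/2}\|/\lambda)=O_p(b),$$
because $\|A^{1/2}QA^{1/2}\|=\|QAQ\|$. The lemma follows from (1). ∎

#### C.2 Selection in the reduced model

Given $\mathcal I_1$ and $\mathcal I_2$, the pair $(W,F)$ follows a Gaussian linear model with $k$ covariates. In this subsection, $S$, $\Theta$, $\varepsilon$, $M$, $\mu_j$ and $\ell$ refer to that reduced model.

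**Lemma 7.** Consider reduced models satisfying the last two conditions of (3), with $2K$ in place of $K$. Suppose that $s/k\to y'<1$ and $\mu_2/\kappa\to x'\in[0,\infty]$. For $t\ge2$, Steps 3–6 give
$$\ell(\widehat L)\le\kappa\,\psi(x',y')+o_p(\kappa).$$
If $x'^2+y'>1$, they give $\ell(\widehat L)=O_p(\sqrt k/n)$.

For $t=1$ with the admissibility requirement, the first bound holds when $\mu_2=0$. For $t=1$ without that requirement, both bounds hold after adding $O_p(n^{-1/2})$.

*Proof.* Express all $2\times2$ matrices in a basis that is orthonormal for $S$, so that $S=I$. In this basis $z$ has uniformly bounded first and second derivatives on the matrices between $I/2$ and $(2K+2)I$.

**Step 1: the available residual matrices.** Let $M^\circ(L)$ be defined by (1), with $\widehat\Sigma$ in place of $\operatorname{cov}(F)$. Since $k=o(N)$, the singular value bound and (1) give, simultaneously for all $L$,
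$$\{1-o_p(1)\}M^\circ(L)\preceq M(L)\preceq\{1+o_p(1)\}M^\circ(L). \tag{5}$$

Condition on the design in $\mathcal I_3$ and whiten by $\widehat\Sigma$. Then $\widehat\Theta=\Theta+\Delta$, where $\Delta$ has independent $N(0,1/N)$ entries. Rotate the response basis so that $B=\Theta^\top\Theta$ is diagonal with decreasing entries. These entries are $\{1+o_p(1)\}\mu_j$.

Put $T=(B+\kappa I)^{-1/2}$. Since $k\to\infty$,
$$\Delta^\top\Delta=\kappa I+o_p(\kappa),\qquad\Delta^\top\Theta T=O_p(N^{-1/2})=o_p(\sqrt\kappa).$$
Using $\|T\|\le\kappa^{-1/2}$, we obtain $T\widehat\Theta^\top\widehat\Theta T=I+o_p(1)$ and $\Delta^\top\widehat\Theta T=\kappa T+o_p(\sqrt\kappa)$.

Let $\Pi$ project onto $\operatorname{col}\widehat\Theta$. As $(I-\Pi)\Theta=-(I-\Pi)\Delta$,
$$M^\circ(\operatorname{col}\widehat\Theta)=\kappa I-\kappa^2T^2+o_p(\kappa)=\kappa H+o_p(\kappa),\qquad H=\operatorname{diag}\Big(1,\frac{x'}{1+x'}\Big),$$
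with $H=I$ if $x'=\infty$.

For fixed $v,v'$ orthogonal to $\operatorname{col}\widehat\Theta$, the uniform choice of $V_0$ gives
$$v^\top\Pi_{V_0}v'=\frac{s}{k-2}\,v^\top v'+O_p(k^{-1/2})\|v\|\|v'\|.$$
Applying this to the columns of $(I-\Pi)\Theta$ yields $\Theta^\top\Pi_{V_0}\Theta=y'\kappa H+o_p(\kappa)$. Therefore
$$M^\circ(V_0)=B-y'\kappa H+o_p(\kappa),\qquad M^\circ(V_0+\operatorname{col}\widehat\Theta)=(1-y')\kappa H+o_p(\kappa). \tag{6}$$

**Step 2: a good candidate exists.** Suppose first that $x'^2+y'>1$. Equivalently,
$$x'-\frac{x'y'}{1+x'}>1-y',$$
where the left side is infinite if $x'=\infty$. Choose a constant $c<3/2$ strictly between the two sides. By (5) and (6), with high probability,
$$M(V_0+V)\preceq c\kappa I\preceq M(V_0).$$
Lemma 1(i) supplies a candidate $L_*$ with $M(L_*)=c\kappa I$. It has $\ell(L_*)=0$.

Suppose next that $x'^2+y'\le1$. Let subscripts denote columns, and take $L_*=V_0+\operatorname{span}(\widehat\theta_1)$. The norm of $\widehat\theta_1$ is bounded away from zero with high probability, and
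$$\widehat\theta_1^\top\Delta_1=o_p(\sqrt\kappa),\qquad\widehat\theta_1^\top\theta_2=\Delta_1^\top\theta_2=o_p(\kappa).$$
Projecting $\theta_1=\widehat\theta_1-\Delta_1$ and $\theta_2$ off $\widehat\theta_1$ gives
$$M^\circ(\operatorname{span}\widehat\theta_1)=\kappa\operatorname{diag}(1,x')+o_p(\kappa).$$
Subtracting $\Theta^\top\Pi_{V_0}\Theta$ and using (5), we find
$$M(L_*)=\kappa\operatorname{diag}\Big(1-y',\ x'-\frac{x'y'}{1+x'}\Big)+o_p(\kappa).$$
By (2), $\ell(L_*)\le\kappa\psi(x',y')+o_p(\kappa)$.

In both cases, $\|M(L_*)\|\le3\kappa/2$ with high probability.

**Step 3: a uniform expansion on $\mathcal I_4$.** Condition on $V_0$ and $V$. Let $\mathcal G$ be the linear space of random variables spanned by the coordinates of $\varepsilon$ and by the population residuals, given the scores in $V_0$, of $\Theta^\top F$ and of the scores in $V$. It has dimension at most eight, and it is independent of the scores in $V_0$.

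Let $P_0$ and $P_F$ be the $m\times m$ projectors onto the sampled scores in $V_0$ and onto the sampled $F$. For $U,U'\in\mathcal G$ with sample vectors $\mathbf U,\mathbf U'$, put
$$\langle U,U'\rangle_m=\mathbf U^\top(I-P_0)\mathbf U'/(m-s).$$
On an orthonormal basis of $\mathcal G$, this form is a normalized Wishart matrix with $m-s$ degrees of freedom. Hence, with a single $\zeta=O_p(n^{-1/2})$,
$$|\langle U,U'\rangle_m-\operatorname{cov}(U,U')|\le\zeta\operatorname{sd}(U)\operatorname{sd}(U')\qquad\text{for all }U,U'\in\mathcal G. \tag{7}$$

For a candidate $L=V_0+L'$, the population residual of $W$ is $\varepsilon+\xi_L$. Here $\xi_L$ has coordinates in $\mathcal G$, is independent of $\varepsilon$, and has covariance $M(L)$. The sample regressions of $W$ and of $\varepsilon+\xi_L$ on $L$ have the same residuals.

The vector $\varepsilon+\xi_L$ is uncorrelated with the residualized scores of $L'$. By (7), regressing on them changes its $\langle\cdot,\cdot\rangle_m$ Gram matrix by only $O(\zeta^2)$. A second use of (7), with $\|M(L)\|\le2K$, gives
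$$\widehat S(L)=\langle\varepsilon,\varepsilon\rangle_m+M(L)+O(\zeta\|M(L)\|^{1/2}+\zeta^2),$$
uniformly over the candidates.

Each entry of $\widehat S-\langle\varepsilon,\varepsilon\rangle_m$ is a quadratic or bilinear form in the Gaussian errors, with matrix
$$\frac{I-P_F}{m-k}-\frac{I-P_0}{m-s}.$$
This matrix is independent of the errors. It has trace zero and squared Frobenius norm $(k-s)/\{(m-s)(m-k)\}$. We conclude that, uniformly over the candidates,
$$\widehat S(L)=\widehat S+M(L)+O_p\big(n^{-1/2}\|M(L)\|^{1/2}+\sqrt k/n\big). \tag{8}$$

**Step 4: selection.** We have $n^{-1/2}=o(\sqrt\kappa)$ and $\widehat S=I+O_p(n^{-1/2})$. By (8), with high probability every candidate with $\|M(L)\|\le3\kappa/2$ is admissible, and every admissible candidate has $\|M(L)\|\le3\kappa$.

Over the admissible candidates, (8) and the derivative bounds on $z$ give
$$z(\widehat S(L))-z(\widehat S)=z(I+M(L))-z(I)+O_p(\sqrt k/n+\kappa n^{-1/2}).$$
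The remainder is $O_p(\sqrt k/n)$. Since $L_*$ is admissible with high probability,
$$\ell(\widehat L)\le\ell(L_*)+O_p(\sqrt k/n).$$
This proves the lemma for $t\ge2$. It also covers $t=1$ with $\mu_2=0$, because $L_*$ is then a line.

For $t=1$ without the admissibility requirement, Lemma 1(ii) lets us replace $L_*$ by a line with the same error. By (8), the selection criterion differs from $\ell(L)$ by $O_p(n^{-1/2})$, uniformly over the lines in $V$. This gives the last assertion. ∎

#### C.3 Completion of the proof

By Lemma 6, the original and reduced targets differ by $O_p(b^2)$. If $y>1$, choose $\eta<y-1$. The algorithm then returns $V_k$ for large $n$, which gives (c), and also (d) in this range.

Now let $y\le1$, so that $y'=y/(1+\eta)<1$. Passing to the reduced model subtracts $M(V_k)$ from the signal covariance and adds it to the noise covariance. With high probability, the reduced model therefore satisfies the bounds with $2K$ required in Lemma 7. It is aligned if the original model is aligned.

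Every sequence of ratios $\mu_2/\kappa$ has a subsequence converging in $[0,\infty]$, and $\psi\le1/2$. For $t\ge2$, Lemma 7 thus gives a total error $O_p(b^2+d/n)$, uniformly. This proves (a), and it proves (b) along any subsequence on which $b^2\gtrsim d/n$.

It remains to treat $b^2=o(d/n)$. Outside an event of vanishing probability, the reduced models then satisfy
$$\liminf\frac{\mu_2}{\kappa}\ge x_\eta:=x\,\frac{1-3\eta}{1+\eta}.$$
The function $\psi$ is continuous and nonincreasing in its first argument. The same subsequence argument gives
$$\ell(\widehat L)\le\frac dn\Big\{\frac{1+\eta}{1-3\eta}\,\psi\Big(x_\eta,\frac y{1+\eta}\Big)+o_p(1)\Big\}.$$
Taking $\eta$ small proves the upper bound in (d). If $x^2+y>1$, choose $\eta$ so that $x_\eta^2+y/(1+\eta)>1$. The second bound of Lemma 7 then proves (b).

The statements for $t=1$ follow in the same way from the last part of Lemma 7. ∎

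### Appendix D. Proofs of Theorem 2 and Corollary 5

*Proof of Theorem 2.* Proposition 4 gives all the upper bounds. In Proposition 3(ii) and (iii), choose $c$ so small that $Cc$ and $8c$ are below $1-\tau$. This gives the lower bounds $\sqrt d/n$, $n^{-1/2}$ and $b^2$ in the cases where they are claimed. Proposition 3(i) gives $\liminf(n/d)R_t\ge\psi(x,y)$. Finally, $R_1\ge R_2$, and a maximum of finitely many nonnegative terms has the same order as their sum. ∎

*Proof of Corollary 5.* Given the training sample, $\widehat\rho$ is distributed as an ordinary sample correlation from $n_2-\dim\widehat L$ Gaussian observations with correlation $\rho(\widehat L)$ (Muirhead, 1982, Chapter 5). Since $S\preceq S+M(\widehat L)\preceq(1+K)S$, this correlation is bounded away from $\pm1$. Hence
$$\sqrt{n_2}\,\{\operatorname{artanh}\widehat\rho-\operatorname{artanh}\rho(\widehat L)\}$$
is conditionally asymptotically standard normal, uniformly.

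The conditional coverage is therefore
$$\Phi(q_\alpha-u)-\Phi(-q_\alpha-u)+o(1),\qquad u=\sqrt{n_2}\,\ell(\widehat L).$$
The leading term equals $1-\alpha$ at $u=0$ and is strictly decreasing for $u\ge0$. A rule is thus valid if and only if $\ell(\widehat L)=o_p(n^{-1/2})$ uniformly.

The necessity of $b=o(n^{-1/4})$ and statements 1–3 now follow from Propositions 3 and 4. In the case $y=1$, $x>0$ of statement 2, use a rule of slightly smaller dimension.

In statement 4, Proposition 3(i) gives null models on which $\sqrt{n_2}\,|\rho(\widehat L)|\to\infty$ in probability, so the $F$-statistic diverges. The final assertion follows from Proposition 3(ii), applied to the subclass with $\min(d,n)$ in place of $d$. ∎
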